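# Sharp approximation thresholds for budgeted and penalized A-optimal sensor placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well A-optimal sensor placements for Bayesian linear inverse problems can be approximated in polynomial time when each sensor records several observations. The results are worst-case over explicitly given forward matrices and noise levels. The objective is the reduction in the trace of the covariance, and the answers depend on the condition number $\kappa$ of the prior covariance. Under a sensor budget, the threshold ratio is $1/(1+\kappa)$. A randomized algorithm comes arbitrarily close to it, and no larger constant is attainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with two observations per sensor. When sensors carry a price instead, we find the optimal guarantee as an explicit function of $\kappa$ and of the gain $G$ and cost $C$ of a comparison design. It has three regimes and vanishes for $G\le\kappa C$. Improving it by $\varepsilon G$ is NP-hard once the number of observations per sensor is a sufficiently large constant. For the modified A-optimal criterion of Herman, Alexanderian and Saibaba, the two thresholds are $1/2$ and $(\sqrt G-\sqrt C)_+^2$.

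**Key words.** Bayesian inversion; A-optimal design; sensor placement; hardness of approximation; leverage scores

**AMS subject classifications.** 62K05, 68Q17, 68W20, 68W25, 35R30

## 1. Introduction

The accuracy with which an inverse problem can be solved depends on where its data are collected. Suppose, for example, that the initial state of a pollutant is to be inferred from concentration readings. There are $n_s$ possible sites, and a sensor installed at a site reports at $n_t$ times. An A-optimal design chooses sites so as to remove as much of the prior variance as possible.

Herman, Alexanderian and Saibaba [1] pose this task as a penalized problem. On binary designs, with the sensor count as penalty, it reads

$$
\max_{S\subseteq\{1,\dots,n_s\}} J(S),\qquad J(S)=\Psi(S)-\gamma|S|, \tag{1.1}
$$

where $\Psi(S)$ is the variance removed by the sensors in $S$ and $\gamma>0$. They relax (1.1), solve it by reweighted $\ell_1$-minimization, and vary $\gamma$ to control the number of sensors. They also propose a cheaper *modified* A-optimal criterion as a surrogate. Both ideas work well in their experiments, but neither comes with a bound on the quality of the design.

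We ask what the best such bound could be, for any polynomial-time method. We answer this for both criteria, and for both the penalized problem and its counterpart with a sensor budget.

**Related work.** Greedy selection attains the ratio $1-1/e$ for monotone submodular criteria [2], but variance reduction is not submodular. The greedy guarantees for Bayesian A-optimality in [3, 4] depend on the signal-to-noise ratio and tend to zero with the noise, even for a white prior. The same holds for the guarantee of Harshaw et al. [5] for (1.1), whose matching lower bound concerns general weakly submodular functions in an oracle model. Mussmann [6] analyzes greedy selection for the remaining variance. Rounding methods [7, 8] apply when the budget exceeds the dimension or effective dimension. Strong inapproximability is known for minimizing the remaining variance in Kalman filtering [9] and under partition constraints [10]. A multiplicative gap in the remaining variance, however, need not give a constant gap in the variance removed.

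**Our approach and contributions.** Let $\kappa$ bound the condition number of the prior covariance. For the modified criterion, take $\kappa=1$ whatever the prior.

1. With $K$ sensors one can obtain, in expectation, nearly the fraction $K/(K+\kappa k)$ of the best $k$-sensor value, for every noise level and every $n_t$ (Theorem 3.3). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is optimal for each fixed ratio $K/k$, already for $n_t=1+\lceil K/k\rceil$ (Theorem 4.1). In particular, the threshold for the modified criterion with $n_t\ge2$ is $1/2$, strictly below $1-1/e$.

2. We determine the optimal guarantee for (1.1) at every $\kappa$ and every ratio of cost to gain (Theorems 3.4 and 5.3). Here the lower bound needs a large constant $n_t$. It rests on a graded construction that forces sensors to resolve the low-variance modes first, unless their selection solves a hard labeling problem.

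3. The algorithm attaining these bounds samples its designs using the modified criterion alone, and uses the A-optimal criterion only to choose among candidates. In this sense the surrogate of [1] suffices for worst-case optimal A-optimal design.

Several ingredients are borrowed. The algorithm is a multiplicative weights method [11]. For $\kappa=1$ and $K=k$, its analysis follows the factor-$1/2$ argument for valid utility games [12, 13], with an exchangeability step for leverage scores as in [14]. Stating guarantees through the gain and cost of a comparison solution follows [15]. The reduction in Section 5 uses Feige's framework for maximum coverage [16], and Section 4 uses a determinant argument of Lück [17]. To our knowledge, the sharp dependence on $\kappa$, the penalized threshold and the two hard families are new.

## 2. Preliminaries

### 2.1. Design criteria

We work in whitened coordinates. The parameter $x\in\mathbb R^n$ is standard normal, and sensor $j$ reports $F_jx\in\mathbb R^{n_t}$ with independent standard normal noise. We call the entries of $F_jx$ the *observations* of the sensor. Put

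$$
P_j=F_j^\top F_j,\qquad H(S)=\sum_{j\in S}P_j,\qquad f(t)=\frac{t}{1+t},\qquad \Psi_W(S)=\operatorname{tr}\big(Wf(H(S))\big).
$$

Let $Z\succ0$ be the symmetrized prior covariance of [1]. At the indicator vector of $S$, the two criteria of that paper are

$$
\Phi_{\rm aopt}=-\Psi_Z(S),\qquad \Phi_{\rm mod}=-\Psi_I(S).
$$

The quantity $\Psi_I$ is also known as the degrees of freedom for signal [18]. We write $\Psi=\Psi_Z$ and rescale $Z$ and $\gamma$ so that

$$
I\preceq Z\preceq\kappa I.
$$

Since $f(H(S))$ is supported on the span of the rows of the $F_j$, only the compression of $Z$ to that span matters.

An *instance* consists of rational matrices $F_1,\dots,F_{n_s}$ and $Z$. Every instance comes from an inverse problem with prior covariance $Z$, forward blocks $F_jZ^{-1/2}$ and unit noise.

We use two elementary facts. First, $f(H)=I-(I+H)^{-1}$ is monotone in the Loewner order, so $\Psi_W$ is monotone in $S$ for $W\succeq0$. Second, for every vector $e$ and every $H\succeq 0$,

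$$
e^\top f(H)e=\min_x\big\{\|x-e\|_2^2+x^\top Hx\big\}. \tag{2.1}
$$

We write $[m]=\{1,\dots,m\}$.

### 2.2. Label cover

A label cover instance consists of a simple bipartite graph on $U\cup V$ with left degree $d_U$ and right degree $d_V$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges satisfied by a labeling.

The following is a standard consequence of the PCP and parallel repetition theorems [19, 20], in the regular form of [16, Section 2].

**Theorem 2.1.** *For every $\xi>0$, it is NP-hard to distinguish value $1$ from value at most $\xi$, with alphabet sizes and degrees depending only on $\xi$.*

Suppose the value is at most $\xi$, and let $\sigma$ label some or all of $U$. Let $c_{va}$ count the labeled neighbors $u$ of $v$ with $\pi_{uv}(\sigma(u))=a$. Giving each $v$ its most frequent label shows that $\sum_v\max_a c_{va}\le\xi|V|d_V$. Since $\sum_a c_{va}\le d_V$, we obtain

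$$
\sum_{v,a}c_{va}^2\le\xi|V|d_V^2. \tag{2.2}
$$

## 3. A reweighting algorithm and its guarantees

### 3.1. Leverage scores

The leverage score of a sensor $j\in S$ is $\ell_j(S)=\operatorname{tr}\big(P_j(I+H(S))^{-1}\big)$. These scores are nonnegative, do not increase as $S$ grows, and sum to $\Psi_I(S)$. Define

$$
q_j(S)=\begin{cases}\ell_j(S\cup\{j\}),&j\notin S,\\ 0,&j\in S,\end{cases}
\qquad \rho=\max_j\Psi_I(\{j\}).
$$

Then $0\le q_j(S)\le\rho$. To exclude trivial cases, assume $\rho>0$ and $n_s\ge2$.

**Lemma 3.1.** *For all designs $S,T$ and all $W\succeq0$,*
$$
\Psi_W(T)\le\Psi_W(S)+\|W\|_2\sum_{j\in T}q_j(S).
$$

*Proof.* See Appendix A.1. ∎

**Algorithm 1. Leverage score reweighting.**

*Input:* a budget $K\ge1$ and a rational $\eta\in(0,1/2]$.

1. Set $w_j=1$ for all $j$, and $n_{\rm it}=\lceil K\eta^{-2}\ln n_s\rceil$.
2. For $t=1,\dots,n_{\rm it}$:
   - Draw $j_1,\dots,j_K$ independently with probabilities proportional to $w$.
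   - Set $S_t=\{j_1,\dots,j_K\}$ and $S_t'=\{j_1,\dots,j_{K-1}\}$.
   - Multiply each $w_j$ by $1+\eta q_j(S_t')/\rho$.
3. Return the candidates $S_1,\dots,S_{n_{\rm it}}$.

**Proposition 3.2.** *Let $\overline\Psi_W=n_{\rm it}^{-1}\sum_t\mathbb E\,\Psi_W(S_t)$. For every design $T$ and every $W\succeq0$,*
$$
\Psi_W(T)\le\overline\Psi_W+\frac{\|W\|_2\,|T|}{(1-\eta)K}\big(\overline\Psi_I+\eta\rho\big). \tag{3.1}
$$

*Proof.* See Appendix A.1. ∎

**Computational cost.** Forming the $F_j$ takes $\min\{n_sn_t,n\}$ forward or adjoint solves, the same as the precomputation in [1]. Algorithm 1 needs no further solves. Its running time is polynomial in the input size, $K$ and $1/\eta$.

### 3.2. Designs with a budget

**Theorem 3.3.** *Let $\widehat S$ maximize $\Psi$ among the singletons and the candidates of Algorithm 1. Then $|\widehat S|\le K$, and for every design $T$,*
$$
\mathbb E\,\Psi(\widehat S)\ge(1-2\eta)\,\frac{K}{K+\kappa|T|}\,\Psi(T).
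$$

*Proof.* Each of $\overline\Psi_Z$, $\overline\Psi_I$ and $\rho$ is at most $\mathbb E\,\Psi(\widehat S)$. Apply (3.1) with $W=Z$, and use $(1-\eta)/(1+\eta)\ge1-2\eta$. ∎

### 3.3. Designs with a penalty

For $G\ge0$ and $C>0$, define

$$
\mathcal R_\kappa(G,C)=
\begin{cases}
0,& G\le\kappa C,\\[2pt]
\tfrac14\Big(\sqrt{2G-(2\kappa-1)C}-\sqrt C\Big)^2,&\kappa C\le G\le(3\kappa-2\sqrt\kappa)C,\\[4pt]
\Big(\sqrt{G+(\sqrt\kappa-1)^2C}-\sqrt{\kappa C}\Big)^2,& G\ge(3\kappa-2\sqrt\kappa)C.
\end{cases} \tag{3.2}
$$

In particular, $\mathcal R_1(G,C)=(\sqrt G-\sqrt C)_+^2$.

The proofs use an equivalent description. The number $\mathcal R_\kappa(G,C)$ is the least $R\ge0$ with $\Theta(R,C)\ge G$, where

$$
\begin{aligned}
\Theta(R,C)&=R+\min_{0<\theta\le1}\Big\{\theta(\sqrt R+\sqrt C)^2+\Big(\frac\kappa\theta-1\Big)C\Big\}\\
&=\begin{cases}\kappa C+2\sqrt{RC}+2R,&\sqrt R\le(\sqrt\kappa-1)\sqrt C,\\
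R+2\sqrt{\kappa RC}+(2\sqrt\kappa-1)C,&\text{otherwise.}\end{cases}
\end{aligned} \tag{3.3}
$$

The minimum is attained at $\theta=\min\{1,\sqrt{\kappa C}/(\sqrt R+\sqrt C)\}$, and solving for $\sqrt R$ gives (3.2). Note that $\Theta(R,C)\ge R+C$ and that $\Theta(R,C)-R$ is nondecreasing in $R$.

**Theorem 3.4.** *Run Algorithm 1 for $K=1,\dots,n_s$. Let $\widehat S$ maximize $J$ among all its candidates, the full set, and all sets of size at most $1/\eta$. For fixed $\eta$ this takes polynomial time. For every nonempty design $T$, with $G=\Psi(T)$ and $C=\gamma|T|$,*
$$
\mathbb E\,J(\widehat S)\ge\mathcal R_\kappa(G,C)-7\eta G.
$$

*Proof.* See Appendix A.2. ∎

Optimizing the budget in Theorem 3.3 would give only $(\sqrt G-\sqrt{\kappa C})_+^2$, which is smaller than (3.2) whenever $\kappa>1$ and $G>\kappa C$. The proof of Theorem 3.4 combines information from two different budgets.

## 4. A lower bound for designs with a budget

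### 4.1. Masking

An observation $Nz+Mx$ with $M\gg N^2\gg1$ says almost nothing about $z$, even when $Nx$ is also observed. We call $Mx$ a *mask*. If many observations share a mask, their differences are unmasked.

This already defeats greedy selection for the modified criterion. Let the budget be $k\ge3$ and take $Z=I$. One sensor observes $kx$ and $ky$. For each $j\in[k]$, a masked sensor observes $kz_j+k^3x$ and a weak sensor observes $(2/k)y_j$.

Greedy selection takes the first sensor. Adding a masked sensor then creates a $2\times2$ block with determinant $k^4$ and largest eigenvalue at least $k^6$. The gain is at most $1+k^{-2}-f(k^2)<2/k^2$, whereas a weak sensor gains $4/(k^2+4)>2/k^2$. Greedy selection therefore continues with weak sensors and ends below $2+4/k$. The $k$ masked sensors together have value at least $kf(k^2)\ge k-1$.

### 4.2. Hardness of approximation

We now encode a label cover instance in the masks, so that finding many sensors with few masks between them is hard.

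**Theorem 4.1.** *Fix rational $\kappa\ge1$ and $\beta>0$, and let $\varepsilon>0$. There is a randomized polynomial-time reduction from SAT to instances with $n_t=1+\lceil\beta\rceil$ and diagonal $Z$ with entries in $\{1,\kappa\}$, together with an integer $k$, such that:*

- *if the formula is satisfiable, some design $T$ of size $k$ has $\Psi(T)\ge(1-\varepsilon)\operatorname{tr}Z$;*
- *otherwise, with probability at least $0.99$, every design $S$ of size at most $\beta k$ has*
$$
\Psi(S)\le\Big(\frac{\beta}{\beta+\kappa}+\varepsilon\Big)\operatorname{tr}Z.
$$

*The norms $\|F_j\|_2$ are bounded in terms of $\kappa,\beta,\varepsilon$ alone.*

*Proof.* See Appendix A.3. ∎

The value of a design can be computed exactly and never exceeds $\operatorname{tr}Z$. An algorithm whose expected ratio exceeded $\beta/(\beta+\kappa)$ by a constant would thus, after repetition, distinguish the two cases. Hence Theorem 3.3 is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

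Taking $\beta=1$ and padding with zero observations gives the threshold $1/(1+\kappa)$ for every $n_t\ge2$. In particular, no constant ratio holds for the A-optimal criterion uniformly over priors, whereas the modified criterion always admits a ratio arbitrarily close to $1/2$.

## 5. A lower bound for designs with a penalty

The instances of Theorem 4.1 are hard at one budget. Problem (1.1) allows any number of sensors, so we need instances that are hard at all budgets at once.

### 5.1. A graded construction

Let $x=(x_1,\dots,x_L)$ consist of $L$ *levels* $x_l\in\mathbb R^m$. Give level $l$ the variance $\zeta_l>0$, so that $Z_0=\bigoplus_l\zeta_lI_m$. Fix a set $O\subseteq[L]$ of *measured* levels and a finite label set $\Sigma_V$. Choose distinct positive integers $\omega_{ai}$ for $(a,i)\in\Sigma_V\times[L]$, and put

$$
g_{ail}=\big(\omega_{ai}^{(l-1)m},\ \omega_{ai}^{(l-1)m+1},\ \dots,\ \omega_{ai}^{lm-1}\big)^\top\in\mathbb R^m.
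$$

With a position $p\in[m]$ and a label $a$ we associate the observations

$$
m\Big(x_{i,p}+\sum_{l<i}M^{\,i-l}g_{ail}^\top x_l\Big),\qquad i\in O. \tag{5.1}
$$

Let $x^\top Q_{pa}x$ be the sum of their squares. Each measured level is masked by all lower levels, and the mask depends on the label but not on the position.

**Lemma 5.1.** *Fix $\mu\ge1$. For every sufficiently large integer $M$ the following hold.*

*(a) For every label $a$,*
$$
\operatorname{tr}\Big(Z_0f\Big(\sum_{p\in[m]}Q_{pa}\Big)\Big)\ge(m-2)\sum_{i\in O}\zeta_i.
$$

*(b) Let $\mathcal A\subseteq[m]\times\Sigma_V$ contain no label twice. If $0\le j\le L$ and $|\mathcal A|\cdot|\{i\in O:i>j\}|\le jm$, then*
$$
\operatorname{tr}\Big(Z_0f\Big(\mu\sum_{(p,a)\in\mathcal A}Q_{pa}\Big)\Big)\le m\sum_{l\le j}\zeta_l+1.
$$

*Proof.* See Appendix A.4. ∎

Thus agreeing labels resolve almost all of every measured level, whereas distinct labels resolve only the lowest levels.

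### 5.2. Hardness of approximation

We use three bands of levels. The lowest band is measured and has variance $1$. The middle band is unmeasured and has variance $1$. The highest band is measured and has variance $\kappa$. In the next statement, $d_1$, $d_2$ and $d_3$ are proportional to the numbers of high-variance levels, measured levels and all levels.

**Proposition 5.2.** *Fix rational $\kappa\ge1$ and $0<d_1\le d_2\le d_3$. Put*
$$
G_0=d_2+(\kappa-1)d_1,\qquad
R_0=\max\Big\{(\sqrt{d_2}-1)^2,\ d_3+(\kappa-1)d_1+1-2\sqrt{\kappa d_3}\Big\}.
$$
*For every $\delta>0$, given an instance with $I\preceq Z\preceq\kappa I$ and positive integers $k,\nu$, it is NP-hard to distinguish the following cases:*

- *some design $T$ of size $k$ has $\Psi(T)\ge\nu(G_0-\delta)$;*
- *every design $S$ has $\Psi(S)\le\nu(R_0+|S|/k+\delta)$.*

*Both $n_t$ and the norms $\|F_j\|_2$ are bounded in terms of the fixed parameters.*

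*Proof.* See Appendix A.5. ∎

Optimizing the three bands gives exactly the guarantee of Theorem 3.4.

**Theorem 5.3.** *Fix rational $\kappa\ge1$ and $c>0$, and let $\varepsilon>0$. Given an instance with $I\preceq Z\preceq\kappa I$, an integer $k$ and a rational $G>0$, set $C=cG$ and $\gamma=C/k$. It is NP-hard to distinguish the following cases:*

- *some design $T$ has $\Psi(T)\ge G$ and $\gamma|T|=C$;*
- *every design $S$ has $J(S)\le\mathcal R_\kappa(G,C)+\varepsilon G$.*

*This holds with $n_t$ and the norms $\|F_j\|_2$ bounded in terms of $\kappa,c,\varepsilon$.*

*Proof.* See Appendix A.6. ∎

For example, suppose that under the modified criterion some design gains four times its cost $C$. Its net value is $3C$, but the polynomial-time threshold is $C$. Under the A-optimal criterion, a design gaining $\kappa$ times its cost has net value $(1-1/\kappa)G$, yet securing even $\varepsilon G$ is NP-hard.

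Taking $\kappa=1$ and $d_1=d_2=d_3=(1+\beta)^2$ in Proposition 5.2 also recovers the budgeted threshold $\beta/(1+\beta)$ for the modified criterion. This reduction is deterministic, at the price of a larger constant $n_t$.

## 6. Conclusion

We have identified the best polynomial-time guarantees for the two design criteria of [1], under a budget and under a penalty. The lower bounds apply to every efficient method that outputs a binary design. This includes reweighted $\ell_1$-minimization with any penalty function, estimator or rounding rule, provided the whole procedure runs in polynomial time.

The hard instances have general forward matrices and large, though constant, signal-to-noise ratios. They do not rule out better guarantees for a particular PDE and prior. We have not determined the thresholds for $n_t=1$, or the smallest $n_t$ for which the penalized bound is sharp.

## Appendix A. Proofs of bounds

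### A.1. Proofs of Lemma 3.1 and Proposition 3.2

**Step 1. Comparing two designs.** Let $\Delta=f(H(S\cup T))-f(H(S))\succeq0$. Since leverage scores do not increase as the design grows,

$$
\operatorname{tr}\Delta=\sum_{j\in S\cup T}\ell_j(S\cup T)-\sum_{j\in S}\ell_j(S)\le\sum_{j\in T\setminus S}\ell_j(S\cup T)\le\sum_{j\in T}q_j(S).
$$

Moreover, $\Psi_W(T)\le\Psi_W(S\cup T)\le\Psi_W(S)+\|W\|_2\operatorname{tr}\Delta$. This proves Lemma 3.1.

**Step 2. Growth of the weights.** Let $p_t$ be the sampling distribution in round $t$, and put $b_t=\sum_jp_{t,j}q_j(S_t')$. In that round the total weight is multiplied by $1+\eta b_t/\rho\le e^{\eta b_t/\rho}$. For $s\in[0,1]$ we have $1+\eta s\ge(1+\eta)^s\ge e^{\eta(1-\eta)s}$. Comparing one final weight with the total gives, for every $j$,

$$
(1-\eta)\sum_tq_j(S_t')\le\sum_tb_t+\frac{\rho\ln n_s}{\eta}\le\sum_tb_t+\frac{n_{\rm it}\,\eta\rho}{K}. \tag{A.1}
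$$

**Step 3. Exchangeability.** Given the earlier rounds, the draws are independent and identically distributed. Hence

$$
\mathbb E\,b_t=\mathbb E\,q_{j_K}(S_t')=\frac1K\,\mathbb E\sum_{r=1}^Kq_{j_r}\big(\{j_s:s\ne r\}\big).
$$

The $r$th term is zero if $j_r$ is drawn more than once, and equals $\ell_{j_r}(S_t)$ otherwise. Thus $\mathbb E\,b_t\le\mathbb E\,\Psi_I(S_t)/K$.

Now apply Lemma 3.1 to $S_t'$ and use $\Psi_W(S_t')\le\Psi_W(S_t)$. Averaging over $t$, taking expectations and inserting (A.1) gives (3.1). ∎

### A.2. Proof of Theorem 3.4

Put $R=\mathbb E\,J(\widehat S)$, $k=|T|$ and $\tau=(1+\eta)/(1-\eta)\le1+4\eta$. The empty set is a candidate, so $R\ge0$. It suffices to prove

$$
G\le(1+7\eta)\,\Theta(R,C). \tag{A.2}
$$

Indeed, (A.2) gives $\Theta(R+7\eta G,C)\ge\Theta(R,C)+7\eta G\ge G$, which is the claim.

If $k\le1/\eta$, then $T$ is a candidate and $G\le R+C\le\Theta(R,C)$. We may therefore assume $\gamma=C/k\le\eta C$.

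Singletons are candidates, so $\rho\le R+\gamma$. For a run with budget $K\le n_s$ we have $\overline\Psi_I\le\overline\Psi_Z\le R+\gamma K$. For $K>n_s$, the full set gives $\Psi_I(T)\le G\le R+\gamma K$, and the first inequality of each step below holds directly.

**Step 1. Bounding the modified criterion of $T$.** Taking $W=I$ in (3.1) gives

$$
\Psi_I(T)\le(R+\gamma K)(1+\tau k/K).
$$

Choose $K=\lfloor\sqrt{\tau kR/\gamma}\rfloor+1$. Then

$$
\Psi_I(T)\le R+\tau C+2\sqrt{\tau RC}+\gamma\le\tau(\sqrt R+\sqrt C)^2+\gamma.
$$

**Step 2. Bounding the remainder.** Fix $\theta\in(0,1]$. Take $W=Z-\theta I\succeq0$ and $K=\lfloor\tau k(\kappa/\theta-1)\rfloor+1$. Since $\|W\|_2\le\kappa-\theta$, the fraction in (3.1) is at most $\theta$. Also $\overline\Psi_W=\overline\Psi_Z-\theta\overline\Psi_I$, so the terms in $\overline\Psi_I$ cancel and

$$
G-\theta\Psi_I(T)\le R+\gamma K+\eta(R+\gamma).
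$$

**Step 3. Combining the bounds.** Steps 1 and 2 yield

$$
G\le R+\tau\Big[\theta(\sqrt R+\sqrt C)^2+\Big(\frac\kappa\theta-1\Big)C\Big]+\eta R+3\gamma.
$$

Minimize over $\theta$, and use $\eta R+3\gamma\le3\eta(R+C)\le3\eta\,\Theta(R,C)$. This gives $G\le(\tau+3\eta)\Theta(R,C)$, and hence (A.2). ∎

### A.3. Proof of Theorem 4.1

Choose $\delta\le\min\{1/2,\varepsilon/(4\kappa)\}$ with $N=1/\delta$ an integer. Take a label cover instance from Theorem 2.1 with $\xi=\beta^2\delta^6/2$.

Replacing every left vertex by the same number of copies preserves the value. With a suitable constant number of copies, we may assume that, for $k=|U|$ and $K=\beta k$, the number $t=\delta K/|V|$ is a constant integer with $t\ge\max\{10,|\Sigma_V|\}$. Then $K$ and $\delta K$ are integers, and $K\ge\max\{10,|V||\Sigma_V|\}$.

**Step 0. The instance.** For each $(v,a)\in V\times\Sigma_V$, let $D_{va}$ be the set of values of $t$ independent uniform draws from $[K]$. The sensors are the pairs $s=(u,\lambda)\in U\times\Sigma_U$. Put

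$$
D_s=\bigcup_{v\sim u}D_{v,\pi_{uv}(\lambda)}.
$$

Let $g_s\in\mathbb Z^K$ have independent uniform entries from $[B]$ on $D_s$, and zeros elsewhere. Here $B$ is a constant integer with $B^\delta\ge2^{2+|\Sigma_U|/\beta}$.

The parameter is $(x,z)\in\mathbb R^K\times\mathbb R^U$, so $n=K+k$. Set $Z=\operatorname{diag}(I_K,\kappa I_k)$. Partition $[K]$ into sets $X_u$, $u\in U$, of size at most $\lceil\beta\rceil$. Sensor $s=(u,\lambda)$ observes

$$
Nx_i\quad(i\in X_u)\qquad\text{and}\qquad Nz_u+Mg_s^\top x,
$$

padded with zeros if necessary. The constant $M$ is chosen in Step 5.

**Step 1. Satisfiable instances.** Let $\sigma$ satisfy every edge, and let $T=\{(u,\sigma(u)):u\in U\}$. All $g_s$ with $s\in T$ are supported in $\bigcup_vD_{v,\sigma(v)}$, which has at most $\delta K$ elements.

On the subspace where these coordinates of $x$ vanish, the quadratic form of $H(T)$ is $N^2\|(x,z)\|_2^2$. Thus $H(T)$ has at least $n-\delta K$ eigenvalues of size at least $N^2$, and $\operatorname{tr}(I+H(T))^{-1}\le2\delta n$. Consequently

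$$
\Psi(T)\ge\operatorname{tr}Z-2\kappa\delta n\ge(1-\varepsilon)\operatorname{tr}Z.
$$

From now on, assume that the value is at most $\xi$.

**Step 2. The supports spread out.** Fix $Y\subseteq V\times\Sigma_V$ with $|Y|\ge2|V|/\delta^2$. The sets $D_{va}$, $(v,a)\in Y$, all avoid a given set of $\delta K$ coordinates with probability $(1-\delta)^{t|Y|}\le e^{-2K}$. There are at most $4^K$ choices of $Y$ and of the coordinates. So, except with probability $(4/e^2)^K$, every such $Y$ leaves fewer than $\delta K$ coordinates uncovered. Fix sets $D_{va}$ with this property.

Consider at least $\delta^2K$ sensors at distinct vertices of $U$. They define a partial labeling with $\sum c_{va}\ge\delta^2\beta|V|d_V$. By (2.2) and the Cauchy–Schwarz inequality, at least $\delta^4\beta^2|V|/\xi=2|V|/\delta^2$ of the $c_{va}$ are nonzero. Hence the supports of these sensors miss fewer than $\delta K$ coordinates.

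**Step 3. A rank bound.** Let $A_S$ have rows $g_s^\top$, and let $E_S$ have rows $e_u^\top$, for $s=(u,\lambda)\in S$. We claim that, except with probability $2^{-K}$,

$$
\operatorname{rank}[A_S\ \ E_S]\le\operatorname{rank}A_S+3\delta K\qquad\text{whenever }|S|\le K. \tag{A.3}
$$

Fix such an $S$. Call $u$ heavy if $S$ contains more than $1/\delta$ sensors at $u$. Let $S_{\rm h}$ consist of the sensors of $S$ at heavy vertices, and let $S_{\rm l}=S\setminus S_{\rm h}$. There are at most $\delta K$ heavy vertices, so

$$
\operatorname{rank}[A_S\ \ E_S]\le\operatorname{rank}A_{S_{\rm h}}+\delta K+|S_{\rm l}|. \tag{A.4}
$$

Reveal the vectors $g_s$ for $s\in S_{\rm h}$. Then reveal those for $S_{\rm l}$ one at a time, in the following order, as long as at least $\delta K$ remain.

The span $\mathcal W$ of the revealed vectors has dimension at most $K-\delta K$. Hence at least $\delta K$ coordinate vectors $e_i$ lie outside $\mathcal W$. The unrevealed sensors occupy at least $\delta^2K$ vertices. By Step 2, one of them has an index $i\in D_s$ with $e_i\notin\mathcal W$. Reveal its vector next. Given the other entries of $g_s$, at most one value of the $i$th entry puts $g_s$ in $\mathcal W$. So the span fails to grow with conditional probability at most $1/B$.

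There are at most $K$ steps, so the probability of at least $\delta K$ failures is at most $2^KB^{-\delta K}$. Outside this event,

$$
\operatorname{rank}A_S\ge\operatorname{rank}A_{S_{\rm h}}+|S_{\rm l}|-2\delta K,
$$

which with (A.4) gives the inequality in (A.3). A union bound over the $2^{|\Sigma_U|K/\beta}$ designs proves the claim. Since $K\ge10$, the exceptional probabilities in Steps 2 and 3 sum to less than $0.01$.

**Step 4. Few small singular values.** Let $|S|\le K$. The product of the nonzero squared singular values of $A_S$ is a sum of squared integer minors, and hence is at least $1$. Their sum is at most $Kd_UtB^2$.

Define the constant $\sigma_0$ by $\ln\sigma_0^{-2}=d_UtB^2/\delta$, and suppose $r$ singular values lie in $(0,\sigma_0)$. Taking logarithms and using $\ln y\le y$ gives

$$
0\le-r\ln\sigma_0^{-2}+Kd_UtB^2.
$$

Thus $r\le\delta K$.

**Step 5. The high-variance coordinates stay hidden.** Let $\mathcal Z$ be the space of those $z$ for which $E_Sz$ lies in the span of the left singular vectors of $A_S$ with singular value at least $\sigma_0$. By (A.3) and Step 4, $\mathcal Z$ has codimension at most $4\delta K$.

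For a unit vector $z\in\mathcal Z$, there is an $x$ with

$$
NE_Sz+MA_Sx=0,\qquad\|x\|_2^2\le\frac{N^2|\Sigma_U|}{M^2\sigma_0^2},
$$

because $\|E_S\|_2^2\le|\Sigma_U|$. Each observation $Nx_i$ occurs at most $|\Sigma_U|$ times. Testing (2.1) with $(x,z)$ therefore gives

$$
(0,z)^\top f(H(S))\,(0,z)\le(1+N^2|\Sigma_U|)\|x\|_2^2\le\delta,
$$

once $M$ is a sufficiently large constant integer.

The $z$-block of $f(H(S))$ thus has trace at most $4\delta K+\delta k$, and the $x$-block has trace at most $K$. Hence $\Psi(S)\le K+4\kappa\delta n$. Since $\operatorname{tr}Z=K+\kappa k\ge n$, the theorem follows. ∎

### A.4. Proof of Lemma 5.1

**(a)** Let $\Pi$ be the projector in $\mathbb R^m$ orthogonal to the constant vector. For fixed $a$ and $i$, the mask in (5.1) is the same at every position. The squares of these $m$ observations therefore sum to at least $m^2\|\Pi x_i\|_2^2$.

So $\sum_pQ_{pa}$ dominates the block diagonal matrix with blocks $m^2\Pi$ on the measured levels and zero elsewhere. The claim follows from monotonicity of $f$ and $(m-1)f(m^2)\ge m-2$.

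**(b)** Let $H=\mu\sum_{\mathcal A}Q_{pa}$, and let $e$ be a coordinate vector in a level $i'>j$. We construct $y=(y_1,\dots,y_L)$ that agrees with $e$ on all levels above $j$ and satisfies

$$
y_{i,p}+\sum_{l<i}g_{ail}^\top y_l=0\qquad\text{for }(p,a)\in\mathcal A,\ i\in O,\ i>j. \tag{A.5}
$$

These are at most $jm$ linear equations in the $jm$ unknowns $y_1,\dots,y_j$. Their coefficient rows are $(1,\omega_{ai},\dots,\omega_{ai}^{jm-1})$. The nodes are distinct because no label is repeated, so the rows are independent. Hence a solution $y$ exists, and it does not depend on $M$.

Set $x_l=M^{\,l-i'}y_l$ for all $l$. Then $\|x-e\|_2=O(1/M)$. At this $x$, observation (5.1) equals $mM^{\,i-i'}$ times the left side of (A.5). It vanishes for $i>j$ and is $O(1/M)$ for $i\le j$. By (2.1), $e^\top f(H)e=O(M^{-2})$.

There are finitely many choices of $\mathcal A$, $j$ and $e$. For large $M$, the levels above $j$ therefore contribute at most $1$ to $\operatorname{tr}(Z_0f(H))$ in every case. The remaining diagonal entries of $f(H)$ are at most $1$. ∎

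### A.5. Proof of Proposition 5.2

**Step 1. A scalar inequality.** For $t\in[0,d_3]$, let $\phi(t)$ be the length of the part of $[0,d_2-d_1]\cup[d_3-d_1,d_3]$ above $t$. Let $\psi(t)=t+(\kappa-1)(t-d_3+d_1)_+$. We claim that

$$
\psi(t)-t/\phi(t)\le R_0\qquad(0\le t<d_3). \tag{A.6}
$$

For $t\le d_2-d_1$ we have $\phi=d_2-t$, and the left side is

$$
d_2+1-\phi-d_2/\phi\le(\sqrt{d_2}-1)^2.
$$

For $t\ge d_3-d_1$ we have $\phi=d_3-t$, and the left side is

$$
d_3+(\kappa-1)d_1+1-\kappa\phi-d_3/\phi\le d_3+(\kappa-1)d_1+1-2\sqrt{\kappa d_3}.
$$

Between these ranges $\phi=d_1$, so the left side is affine and is bounded by its endpoint values. This proves (A.6).

**Step 2. The instance.** Choose an integer $h\ge3(\kappa+1)/\delta$ such that all $hd_i$ are integers, and put $L=hd_3$. Let $O$ consist of the lowest $h(d_2-d_1)$ and the highest $hd_1$ levels. Set $\zeta_l=\kappa$ on the highest $hd_1$ levels and $\zeta_l=1$ elsewhere. Then

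$$
\sum_{i\in O}\zeta_i=hG_0,\qquad|\{i\in O:i>j\}|=h\phi(j/h),\qquad\sum_{l\le j}\zeta_l=h\psi(j/h).
$$

Next choose, in this order,

$$
m=\lceil2G_0/\delta\rceil+2,\qquad\alpha=\frac{\delta}{3\kappa d_3},\qquad b=\Big\lceil\frac{m\kappa d_3}{\alpha}\Big\rceil,\qquad\xi=\frac{\alpha}{m^2b^2}.
$$

Take a label cover instance from Theorem 2.1 with this $\xi$. Finally, take $M$ from Lemma 5.1 with $\mu=|\Sigma_U|$.

A *cell* is a tuple $(v;u_1,\dots,u_m)$ in which each $u_p$ is a neighbor of $v$, with repetitions allowed. There are $n_{\rm c}=|V|d_V^m$ cells. Each has its own copy of $\mathbb R^{Lm}$ and of $Z_0$.

The sensors are the pairs $(u,\lambda)\in U\times\Sigma_U$. For every cell and every position $p$ with $u_p=u$, this sensor makes the observations (5.1) with $a=\pi_{uv}(\lambda)$. The number of observations per sensor and their coefficients are bounded by constants, and $\Psi$ is a sum over cells. Put $k=|U|$ and $\nu=hmn_{\rm c}$.

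**Step 3. Satisfiable instances.** Let $\sigma$ satisfy every edge, and let $T=\{(u,\sigma(u)):u\in U\}$. In each cell, every position receives the label $\sigma(v)$. Lemma 5.1(a) gives

$$
\Psi(T)\ge n_{\rm c}(m-2)hG_0\ge\nu(G_0-\delta).
$$

**Step 4. Few cells repeat a label.** Now let the value be at most $\xi$, and fix a design $S$. No cell contributes more than $\operatorname{tr}Z_0\le hm\kappa d_3$, so we may assume $|S|/k\le\kappa d_3$.

Let $S_u=\{\lambda:(u,\lambda)\in S\}$. Call a cell *good* if the sets $\pi_{u_pv}(S_{u_p})$, $p\in[m]$, are pairwise disjoint. In a uniformly random cell, each $u_p$ is uniform on $U$. By Markov's inequality, some $|S_{u_p}|$ exceeds $b$ with probability at most $m\kappa d_3/b\le\alpha$.

Choose $\sigma(u)$ independently and uniformly from $S_u$, and arbitrarily if $S_u$ is empty. Fix positions $p\ne p'$. By (2.2), the projections of $\sigma(u_p)$ and $\sigma(u_{p'})$ agree with probability at most $\xi$.

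On the other hand, suppose that in a given cell both lists have size at most $b$ and their projections intersect. Then agreement has probability at least $b^{-2}$, also when $u_p=u_{p'}$. Such cells therefore form a fraction at most $b^2\xi$. Summing over pairs of positions, the fraction of cells that are not good is at most $\alpha+m^2b^2\xi=2\alpha$.

**Step 5. Summing over cells.** Consider a good cell, and put $s=\sum_p|S_{u_p}|$. The set $\mathcal A=\{(p,a):a\in\pi_{u_pv}(S_{u_p})\}$ repeats no label and has at most $s$ elements. The block of $H(S)$ in this cell is at most $|\Sigma_U|\sum_{\mathcal A}Q_{pa}$ in the Loewner order.

By continuity, there is a $t\in[0,d_3)$ with $t=(s/m)\phi(t)$. For $j=\lceil ht\rceil$,

$$
|\mathcal A|\,h\phi(j/h)\le sh\phi(t)=mht\le mj.
$$

By Lemma 5.1(b) and (A.6), the cell contributes at most

$$
m\big(h\psi(t)+\kappa\big)+1\le hm\big(R_0+s/m+\delta/3\big).
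$$

The average of $s/m$ over all cells is $|S|/k$. The cells that are not good contribute at most $2\alpha\kappa d_3\nu=2\delta\nu/3$ in total. Hence $\Psi(S)\le\nu(R_0+|S|/k+\delta)$. ∎

### A.6. Proof of Theorem 5.3

Increasing $\gamma$ can only decrease $J$, and $\mathcal R_\kappa(G,cG)=0$ for $c\ge1/\kappa$. It thus suffices to treat $c\le1/\kappa$.

**Step 1. Optimal bands.** For $r\ge0$, set $d_2=(1+r)^2$ and

$$
(d_1,d_3)=\begin{cases}\Big(1+\dfrac{r^2}{\kappa-1},\ \kappa\Big),&1+r<\sqrt\kappa,\\[8pt]
\Big(\dfrac{2(1+r)}{\sqrt\kappa+1},\ (1+r)^2\Big),&1+r\ge\sqrt\kappa.\end{cases}
$$

In both cases $0<d_1\le1+r\le d_2\le d_3$. Direct substitution shows that both expressions in the definition of $R_0$ equal $r^2$. It also gives $G_0=\kappa+2r+2r^2$ in the first case and $G_0=r^2+2\sqrt\kappa\,r+2\sqrt\kappa-1$ in the second. By (3.3), $G_0=\Theta(r^2,1)$ in both cases.

**Step 2. Matching the cost.** Let $R_*=\mathcal R_\kappa(1/c,1)$, so that $\Theta(R_*,1)=1/c$. Take $r$ slightly larger than $\sqrt{R_*}$. Then perturb $d_1\le d_2\le d_3$ to rational numbers for which

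$$
G_0>1/c,\qquad R_0\le R_*+\varepsilon/2.
$$

Apply Proposition 5.2 with $\delta\le\min\{G_0-1/c,\ \varepsilon/2\}$. Set $G=\nu/c$, so that $C=\nu$ and $\gamma=\nu/k$.

In the first case of the proposition, some design of size $k$ has $\Psi(T)\ge G$. In the second case, every design satisfies

$$
J(S)\le\nu(R_*+\varepsilon)\le\mathcal R_\kappa(G,C)+\varepsilon G,
$$

because $\mathcal R_\kappa$ is homogeneous of degree one and $\nu\le G$. ∎
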